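# Sharp Approximation Error Rates for Shifted Inner Product Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shifted inner product similarity (SIPS) approximates every conditionally positive definite (CPD) similarity, and Okuno, Kim and Shimodaira bounded its error rate under a condition on eigenfunctions. We remove that condition, improve every term of the bound, and prove lower bounds. For Hölder similarities of any smoothness, we determine the worst-case $L^2$ error up to a constant factor, jointly in the feature dimension, the number of weights and the depth, for every polynomial growth of the depth. The uniform error has the same order outside an explicit range of parameters. For Lipschitz similarities with data dimension $p$ and latent dimension $d\le p-2$, it is $K^{-1/2-1/d}+(WL\log W)^{-1/p}$ for ReLU networks with $K$ outputs, $W$ weights and depth $L$ between a constant and $W^{1-c}$.

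## 1 INTRODUCTION

Many graph embedding methods pass two data vectors through one neural network (NN) and take the inner product of the outputs. This inner product similarity (IPS) is always positive definite (PD). Okuno, Kim and Shimodaira (2019), cited below as OKS, added bias terms and proved that the resulting SIPS model approximates any CPD similarity. Their Theorem 5.2 makes this quantitative by truncating Mercer's expansion and assigning one NN to each eigenfunction.

Kim et al. (2019) extended universality to indefinite similarities. Altabaa and Lafferty (2024) bounded the number of neurons for IPS, again one eigenfunction at a time, and remarked that sharing computation should reduce it. For the rank alone, Jeong, Townsend and Wang (2025) obtained the uniform rate $K^{-1/d}$ for Lipschitz PD kernels without any condition on eigenfunctions. For a single scalar function, sharp or nearly sharp NN rates are known (Yarotsky, 2018; Shen et al., 2022; Siegel, 2023; Yang, 2024; Nagler, 2026).

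These results do not determine the cost of SIPS. Its number of outputs grows with the accuracy, and its feature map may be only half as smooth as the similarity. Our approach is to store each feature vector only as accurately as inner products can detect, and to let the NN decompress it. This gives three results.

1. We determine the exponent governing the number of weights. Its kernel part is $\frac ds\cdot\frac{d+2s}{d+2r}$, where $s$ and $r$ are the smoothness of the kernel and of its feature map. It exceeds the exponent $d/s$ of one scalar function exactly when $r<s$.
2. We show that one NN attains the optimal size and the optimal feature dimension together, without logarithmic losses. This holds in $L^2$ for all smoothness parameters, and uniformly under an explicit inequality.
3. We show that the size of the bias network does not affect the rate.

## 2 BACKGROUND

A symmetric continuous function $g_*:\mathcal Y^2\to\mathbb R$ is a *CPD kernel* if $\sum_{i,j}c_ic_jg_*(y_i,y_j)\ge0$ whenever $\sum_ic_i=0$. The target and the SIPS model are
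$$h_*(x,x')=g_*(f_*(x),f_*(x')),\qquad h(x,x')=\langle f_{\rm NN}(x),f_{\rm NN}(x')\rangle+u(x)+u(x').\tag{1}$$
Assume $0\in\mathcal Y$ and put $u_*(y)=g_*(y,0)-g_*(0,0)/2$. The kernel $g_0(y,y')=g_*(y,y')-u_*(y)-u_*(y')$ is PD (Berg et al., 1984, Ch. 3, Lemma 2.1). Hence there is a *feature map* $\Phi$ into a Hilbert space with
$$g_*(y,y')=\langle\Phi(y),\Phi(y')\rangle+u_*(y)+u_*(y').\tag{2}$$

Let $x\in\mathbb R^p$ and $\mathcal Y\subset\mathbb R^{K^*}$. OKS assume that $g_*$ and $f_*$ are $C^1$. They also assume uniform bounds on the eigenfunctions of $g_0$ and on their scaled gradients. For $f_{\rm NN}$ with $K$ outputs, $W$ weights and depth $O((W/K)^\alpha)$, $0\le\alpha\le1$, and a bias network with $W_u$ weights, their uniform error bound is
$$O\Bigl(K^{-1/K^*}+K^{\frac12+\frac{1+\alpha}p}W^{-\frac{1+\alpha}p}+W_u^{-\frac{1+\alpha}p}\Bigr).\tag{3}$$

## 3 APPROXIMATION ERROR RATE

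Let $\mathcal X=[0,1]^p$ and $\mathcal Y=[0,1]^d$. Write $t>0$ as $k+\theta$ with $k\in\mathbb N_0$ and $0<\theta\le1$. The Hölder norm $\|v\|_{(t)}$ is the largest of the sup norms of the derivatives of order at most $k$ and the $\theta$-Hölder constants, for the maximum norm, of those of order $k$.

**Conditions on the similarity function:** Fix $s,\beta>0$ and $s/2\le r\le s$.

- (H-1) $\|g_*(\cdot,y')\|_{(s)}\le1$ for all $y'$.
- (H-2) If $r>s/2$, then $\|\langle e,\Phi(\cdot)\rangle\|_{(r)}\le1$ for all unit vectors $e$. If $r=s/2$, nothing is assumed about $\Phi$.
- (H-3) Each coordinate of $f_*:\mathcal X\to\mathcal Y$ has $\|\cdot\|_{(\beta)}\le1$.

Other bounds in place of $1$ only change constants. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $p$, $d$ and the fixed exponents.

**NN architecture:** $\mathfrak S(K,W,L)$ is the set of feedforward ReLU networks with at most $K$ affine outputs, $W$ weights and $L\le W$ hidden layers. Every connection and every unit's bias counts as a weight. As in Yarotsky (2018), on which (3) rests, connections may skip layers and weights are arbitrary reals.

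Let $\mathcal U$ be any set of continuous bias functions that contains the constants. For $q\in\{2,\infty\}$, define
$$\mathcal E_q=\sup_{g_*,f_*}\ \inf_{f_{\rm NN}\in\mathfrak S(K,W,L),\ u\in\mathcal U}\|h_*-h\|_{L^q(\mathcal X^2)},$$
where the supremum is over CPD kernels and maps satisfying (H-1)–(H-3). Size and depth enter through
$$V=WL\log_2(2W/L),\qquad \bar V=\min\{WL\log_2(2W),\,W^2\}.$$
The exponents are
$$\nu=\frac{2r}d,\qquad a=\nu+\frac12,\qquad \gamma_0=\frac p{\beta\min\{s,1\}},\qquad \gamma_1=\frac{d(d+2s)}{s(d+2r)},$$
$$\gamma=\max\{\gamma_0,\gamma_1\},\qquad\gamma_2=\frac1\nu+\frac1a.$$

**Theorem 3.1 (Error rate for SIPS).** For $L_0\le L\le W$, with a constant $L_0$, the following hold.

(i) $\mathcal E_2\lesssim K^{-a}+V^{-1/\gamma}$.

(ii) $\mathcal E_\infty\lesssim K^{-a}+V^{-1/\gamma'}$ for each fixed $\gamma'$ with $\gamma'\ge\gamma$ and $\gamma'>\gamma_2$. In particular, $\gamma'=\gamma$ is allowed if $\gamma>\gamma_2$.

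Supplement C contains the proof. We expand $\Phi$ in splines of increasing resolution and reduce the dimension of the coefficient vectors (Supplement B). Each fine-scale coefficient is then replaced by a combination of dictionary vectors with a short integer code. An NN stores these codes and decodes them at lower-order cost (Supplement A).

**Theorem 3.2 (Lower bound for SIPS).** If $d\le p$, then $\mathcal E_\infty\ge\mathcal E_2\gtrsim K^{-a}+\bar V^{-1/\gamma}$.

Supplement D contains the proof. Three families of similarities account for the exponents $a$, $\gamma_1$ and $\gamma_0$.

We have $V\asymp\bar V$ if $L\le W^{1-c}$ or $L\ge cW$, for a fixed $c>0$. For such depths $L\ge L_0$ and $d\le p$, the two theorems give
$$\boxed{\ \mathcal E_2\asymp K^{-a}+V^{-1/\gamma},\qquad\text{and}\qquad\mathcal E_\infty\asymp K^{-a}+V^{-1/\gamma}\ \text{ if }\gamma>\gamma_2.\ }\tag{4}$$
The inequality $\gamma_1>\gamma_2$ is equivalent to $s<2r(d+4r)/(d+6r)$. Thus the uniform rate is sharp for all $d\le p$ when $r\ge3s/4$. It is sharp for all $r$ when $\gamma_0>\gamma_2$.

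Both theorems also hold for IPS and PD kernels, with $\Phi$ the feature map of $g_*$ itself. The upper bound then needs no bias, and all kernels used in the lower bound are PD.

## 4 LIPSCHITZ SIMILARITIES

We now specialize to the setting of (3), without its condition on eigenfunctions.

**Corollary 4.1.** Let $\mathcal Y\subset\mathbb R^{K^*}$ be compact, let $g_*$ be a Lipschitz CPD kernel, and let $f_*$ be Lipschitz. Put $d=\min\{K^*,p\}$. For $L_0\le L\le W$, SIPS attains the following errors.

(i) The uniform error is $O(K^{-1/2-1/d}+V^{-1/p})$ if $d\le p-2$.

(ii) The $L^2$ error is $O(K^{-1/2-1/d}+V^{-1/\gamma})$, where $\gamma=p$ if $d<p$ and $\gamma=p+\frac p{p+1}$ if $d=p$.

(iii) If $g_*(y,y)+g_*(y',y')-2g_*(y,y')=O(\|y-y'\|^2)$, the uniform error is $O(K^{-1/2-2/d}+V^{-1/p})$ for all $K^*$ and $p$.

(iv) In every case, the uniform error is $O(K^{-1/2-1/d}+V^{-1/\gamma'})$ for each $\gamma'>\max\{p,\,d+\frac{2d}{d+2}\}$.

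Rates (i)–(iii) are optimal in the worst case when $V\asymp\bar V$. For the depths $L\asymp(W/K)^\alpha$ of OKS, $0\le\alpha\le1$ and $W\ge2K$, the worst-case error in (i) has the exact order
$$K^{-\frac12-\frac1{K^*}}+K^{\frac\alpha p}\,W^{-\frac{1+\alpha}p}(\log W)^{-\frac1p}.\tag{5}$$

Supplement E contains the proof. For error $\varepsilon$, bound (3) requires $K\gtrsim\varepsilon^{-K^*}$ and $WL\gtrsim\varepsilon^{-p-K^*(1+p/2)}$. Part (i) requires only $K\asymp\varepsilon^{-2d/(d+2)}$ and $V\asymp\varepsilon^{-p}$. Part (iv) also improves both exponents, for every $K^*$ and $p$.

**Example 4.1 (Poincaré distance).** The negative Poincaré distance is CPD (Faraut and Harzallah, 1974). It is not differentiable on the diagonal, so (3) does not cover it. It is Lipschitz on compact subsets of the ball, so Corollary 4.1 does.

## 5 CONCLUSION

We obtained the joint error rate (4) of SIPS in dimension, size and depth. Two gaps remain. For the uniform norm with $\gamma\le\gamma_2$, the size exponent is only shown to lie in $[\gamma,\gamma_2]$; for Lipschitz similarities this concerns only $K^*\ge p-1$. For depths that are both $W^{1-o(1)}$ and $o(W)$, the quantities $V$ and $\bar V$ can differ by a logarithm. Our networks use very large weights, and we make no claim about training.

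---

# Supplementary Material

## A Realizing vector-valued splines by NNs

### A.1 Splines

Fix an integer $\kappa\ge\max\{2,s,\beta\}$, and let $\psi$ be the cardinal B-spline of order $\kappa$, supported on $[0,\kappa]$. At level $j\ge0$, put
$$\psi_{j,i}(y)=\prod_{k=1}^d\psi(2^jy_k-i_k),\qquad i\in\{1-\kappa,\dots,2^j-1\}^d.$$
Their number is of order $n_j:=2^{jd}$. We use these standard facts (Schumaker, 2007):

- The $\psi_{j,i}$ are nonnegative and sum to one on the cube.
- Their spans increase with $j$.
- On each dyadic cell of side $2^{-j}$, the nonvanishing ones form a basis of the polynomials of degree below $\kappa$ in each variable.

By the last fact and scaling, the coefficients of a spline are at most a constant times its sup norm.

For each $i$, choose a cell of the cube in the support of $\psi_{j,i}$. Interpolate a function $v$ there by such a polynomial on an equispaced grid, and take the coefficient of $\psi_{j,i}$. These coefficients define a spline $Q_jv$. The operator $Q_j$ is linear, local and uniformly bounded, and it reproduces those polynomials. Taylor's theorem therefore gives
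$$\|v-Q_jv\|_\infty\lesssim2^{-jt}\|v\|_{(t)}\qquad(0<t\le\kappa).\tag{6}$$
Since $Q_j$ uses finitely many point values, it also acts on Hilbert-valued functions. Set $Q_{-1}=0$.

### A.2 The realization lemma

Let $z\in\mathbb N_0^M$ have support $i_1<\dots<i_k$, and put $i_0=0$. Its *code length* is
$$\operatorname{len}(z)=\sum_{t=1}^k\log_2\bigl(4(i_t-i_{t-1})z_{i_t}\bigr).$$
This bounds the total number of binary digits of the gaps $i_t-i_{t-1}$ and the values $z_{i_t}$.

**Lemma A.1.** Fix $0<c<1/2$ and $A\ge1$. Let $1\le L\le W$, with $V$ sufficiently large, and let
$$\hat F=\sum_{j=0}^J\sum_i\psi_{j,i}\,D_jz_{j,i},\qquad D_j\in\mathbb R^{K\times M_j},\quad z_{j,i}\in\mathbb N_0^{M_j}.$$
Suppose that $2^J$ and all entries of $D_j$ and $z_{j,i}$ are at most $V^A$ in absolute value. Suppose also that $\operatorname{len}(z_{j,i})\le b_j$, where $b_j\ge1$ and
$$n_jb_j\le A2^{-c(J-j)}V,\qquad KM_j\le AV^{1-c},\qquad K+b_j\le AV^{1/2-c}.\tag{7}$$
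Then an NN with $O(W)$ weights and depth $O(L)$ approximates $\hat F$ uniformly within $V^{-A}$ in Euclidean norm.

The storage step below uses bit extraction (Bartlett et al., 1998; Yarotsky, 2018) and multilevel codes as in Siegel (2023). The multiplication step uses the classical Kronecker substitution.

*Proof.* Note that $W\le V\le2W^2$. Call a number of weights *negligible* if it is $O(W^{1-c'})$ for a fixed $c'>0$. Since $J=O(\log W)$, we can afford a negligible cost at every level. Fix $\eta=c/10$ and let $\sigma$ denote ReLU. Passing intermediate values through $x=\sigma(x)-\sigma(-x)$ makes costs additive under composition, up to a constant factor.

**Step 1: exact operations.**

*(a) Thresholds and gates.* For integers $x$ and $k$, we have $\mathbf 1[x\ge k]=\sigma(x-k+1)-\sigma(x-k)$. So a step function on the integers with $n$ jumps costs $O(n+1)$ weights. For a bit $\xi$ and $|x|\le B$,
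$$\xi x=\sigma(x-B(1-\xi))-\sigma(-x-B(1-\xi)).$$

*(b) Unpacking.* Consider an integer with $H$ digits in base $2^\ell$. Its leading digit, and each bit of that digit, is a linear combination of $2^\ell-1$ thresholds. Subtracting the leading term and repeating yields all bits, with $O(4^\ell H)$ weights and depth $O(H)$. In particular, $O(\log W)$ bits cost $O(W^{2\eta})$ weights at constant depth. With ramps of width $\zeta$ as thresholds, the same NN computes $\lfloor x\rfloor$ whenever $\operatorname{dist}(x,\mathbb Z)>\zeta$.

*(c) Prefix sums.* Let $n\le W^{O(1)}$ and $R=\lceil W^\eta\rceil$. In round $t=0,1,\dots$, replace $x_i$ by $\sum_{v=0}^{R-1}x_{i-vR^t}$, with missing entries zero. A constant number of rounds gives all prefix sums of $n$ numbers, with $O(nW^\eta)$ weights.

*(d) Summing by key.* Given $n\le W^{O(1)}$ pairs of a key in $\{0,\dots,n\}$ and a bounded value, we can total the values of every key with $O(nW^\eta)$ weights at constant depth.

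To see this, we first sort. Columnsort (Leighton, 1985) sorts $n$ records, after padding, in four rounds. Each round sorts fixed disjoint groups of size $O(n^{2/3})$. A constant number of recursions reduces the group size to $O(W^\eta)$. A group of size $k$ is sorted with $O(k^2)$ weights, by computing ranks from pairwise comparisons and then gating.

Now insert a zero-valued marker between consecutive possible keys and at both ends, and sort. Take prefix sums, sort the markers to the front in order, and subtract consecutive ones. This gives the totals.

**Step 2: storing the codes.** Fix $j$. Encode $z_{j,i}$ by concatenating the binary expansions of its gaps and values, alternately and lowest digit first. A second string marks where each number begins. After padding with zeros, this is a record of $b=2\lceil b_j\rceil$ bits. Number the records by an affine function of $i$, and put
$$\ell=\lceil\eta\log_2(2W/L)\rceil,\qquad\theta=2^{-c(J-j)/2},\qquad H=\lceil\theta L\rceil.$$
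We store the records in integers of $\ell H$ bits, called words. If $b\ge\ell H$, split each record into $\lceil b/(\ell H)\rceil$ words. Otherwise put $\lfloor\ell H/b\rfloor$ consecutive records into each word.

The words holding a record, and the number of the first record they contain, are step functions of the record number. By (a) and (7), they cost
$$O\bigl(1+n_jb/(\ell H)\bigr)=O(1+\theta W)$$
weights. Unpacking these words and selecting the record by gates takes depth $O(H)$ and
$$O(4^\ell(H+b))=O(\theta W+W^{2\eta}b)$$
weights. The terms $\theta W$ sum to $O(W)$ over $j$, and the other terms are negligible.

**Step 3: decoding.** Prefix sums of the marks tell each digit which number it belongs to. The place value of a nonzero digit is determined by its distance to the preceding mark. That distance is $O(\log W)$, so thresholds compute the place value with $O(\log^2W)$ weights. Operation (d) recovers the gaps and values, and (c) turns gaps into positions. We obtain the pairs $(i_t,z_{i_t})$, padded by pairs of value zero, at negligible cost and constant depth.

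**Step 4: multiplying by $D=D_j$.** Round $D$ to multiples of $V^{-A'}$ for a large constant $A'$, and treat positive and negative parts separately. After scaling, we may assume that its entries are nonnegative integers bounded by $V^{O(1)}$.

Write $M=M_j$. Put $H=\min\{L,\lceil\sqrt{KM}\rceil\}$ and $h=\min\{K,H\}$, and let $w$ be the largest power of two not exceeding $H/h$. Then
$$H/2<wh\le H,\qquad w\le M,\qquad Kw\le K+H.$$
Index rows and columns from zero, adding zero rows and columns as needed. Choose a power of two $B=V^{O(1)}$ that exceeds $\|z\|_1\max D$ for all stored $z$. Define
$$P_{kl}=\sum_{v<h}\sum_{t<w}D_{kh+v,\,lw+t}B^{v+th},\qquad X_l=\sum_{t<w}z_{lw+t}B^{(w-1-t)h},\qquad S_k=\sum_lP_{kl}X_l.$$
Each entry of $z$ contributes at most once to each power of $B$ in $S_k$, so there are no carries. Thus $S_k$ has fewer than $2wh$ digits in base $B$, and its digit in position $v+(w-1)h$ is $(Dz)_{kh+v}$.

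For each decoded pair $(i,z_i)$, unpack $i=lw+t$. Compute $z_iB^{(w-1-t)h}$ by $\log_2w$ multiplications by constants, gated by the bits of $t$. Summing by the key $l$ gives all $X_l$. The $S_k$ are linear in the $X_l$, with $O(KM/H)$ weights $P_{kl}$. Finally, unpack the $S_k$.

The depth is $O(H)=O(L)$. Since $M/w\le2KM/H$, the number of weights is
$$O\bigl(W^{2\eta}(b_j+KM/H+K+H)\bigr).$$
This is negligible by (7), because $KM/H\le KM/L+\sqrt{KM}$ and $V/L\le W\log_2(2W)$.

**Step 5: evaluating the splines.** Treat each level and each residue class $e\in\{0,\dots,\kappa-1\}^d$ in parallel. Put $t=(2^jy-e)/\kappa$. The only index congruent to $e$ modulo $\kappa$ that can contribute at $y$ is $i=e+\kappa\lfloor t\rfloor$. By the symmetry of $\psi$, its factor is
$$\prod_{k=1}^d\psi\bigl(\kappa\operatorname{dist}(t_k,\mathbb Z)\bigr).\tag{8}$$
On the relevant interval, $\operatorname{dist}(\cdot,\mathbb Z)$ is a composition of $O(1)$ sawtooth functions with $\lceil W^\eta\rceil$ teeth. Also, $\psi(x)$ is a linear combination of the powers $\sigma(x-k)^{\kappa-1}$.

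Lu et al. (2021) approximate multiplication on $[-B,B]^2$ within $O(B^2N^{-T})$ by an NN of width $O(N)$ and depth $T$. Take $N=\lceil W^\eta\rceil$ and $T$ a large constant. This computes (8), and its products with $K$ numbers of size $V^{O(1)}$, to any prescribed accuracy $V^{-O(1)}$ at negligible cost.

Compute $i$ by applying (b) to the nonnegative numbers $t_k+1$. Run Steps 2–4, clip the outputs to a range of size $V^{O(1)}$ containing all correct values, and multiply by (8). The index can be wrong only if some $t_k$ is within $\zeta$ of an integer. In that case (8) is $O(\zeta)$, so a small enough $\zeta$ makes this error harmless. Summing over $j$ and $e$ proves the lemma. $\square$

**Lemma A.2.** Let $\|v\|_{(t)}\lesssim1$ on $[0,1]^d$, with $t\le\kappa$. Let $\delta$ be small and $V\ge\delta^{-d/t}$. Then an NN with $O(W)$ weights and depth $O(L)$ approximates $v$ uniformly within $O(\delta)$. The same holds with $p$ in place of $d$.

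*Proof.* Take the least $J$ with $2^{-Jt}\le\delta$. By (6), the coefficients of $(Q_j-Q_{j-1})v$ are $O(2^{-jt})$. Round them to multiples of $h_j=\delta(1+J-j)^{-2}$, with total error $O(\delta)$. Lemma A.1 applies with $D_j=(h_j,-h_j)$ and $b_j\asymp1+J-j$. $\square$

## B Weighted dimension reduction

The next lemma is a weighted variant of the theorem of Jain (2026), which builds on Alon and Klartag (2017). We follow Jain's iterated rank reduction. In place of the Lovett–Meka (2015) walk used there, we maximize an exponential potential of a kind familiar in discrepancy theory.

**Lemma B.1.** Let $v_1,\dots,v_N$ be vectors in a Hilbert space and $K\in\mathbb N$. Let $w_i\in[e^{-\sqrt K},1]$ satisfy $\sum_iw_i\le K$. There is a linear map $T$ into $\mathbb R^K$ with $\|Tv_i\|\lesssim\|v_i\|$ and
$$|\langle Tv_i,Tv_j\rangle-\langle v_i,v_j\rangle|\lesssim K^{-1/2}\log\frac2{w_iw_j}\,\|v_i\|\|v_j\|.$$

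*Proof.* Suppose the vectors lie in $\mathbb R^D$ with $D>K$. For one reduction step, discard zero vectors and normalize the others. For symmetric $X$, put
$$\pi_{ij}(X)=w_iw_j\cosh\Bigl(\tfrac18\sqrt D\,\langle Xv_i,v_j\rangle\Bigr),\qquad\Psi(X)=D\|X\|_F^2-\sum_{i,j}\pi_{ij}(X).$$
Let $X$ maximize $\Psi$ on the compact set where $-I\preceq X\preceq I$ and all $\pi_{ij}\le32$. Since $\Psi(X)\ge\Psi(0)\ge-D^2$, we have $\sum\pi_{ij}(X)\le2D^2$. Hence at most $D^2/16$ of the constraints $\pi_{ij}\le32$ are tight.

Suppose that more than $D/2$ eigenvalues of $X$ lie in $(-1,1)$. Consider the symmetric matrices $Y$ supported on the span of their eigenvectors that satisfy $\langle Yv_i,v_j\rangle=0$ for every tight constraint. They form a space $\mathcal V$ of dimension greater than $D^2/8-D^2/16$, and $X$ is a local maximum of $\Psi$ on $X+\mathcal V$. However, the trace of the Hessian on $\mathcal V$ is at least
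$$2D\dim\mathcal V-\frac D{64}\sum_{i,j}\pi_{ij}(X)>\frac{D^3}8-\frac{D^3}{32}>0,$$
which is a contradiction.

So at least $D/2$ eigenvalues equal $\pm1$. After replacing $X$ by $-X$ if necessary, $(I+X)^{1/2}$ has rank at most $3D/4$. By the constraints, this map changes $\langle v_i,v_j\rangle$ by at most
$$8D^{-1/2}\log\frac{64}{w_iw_j}\,\|v_i\|\|v_j\|.$$
Repeat until the dimension is at most $K$. The numbers $D^{-1/2}$ sum to $O(K^{-1/2})$. Taking $i=j$ shows that squared norms grow in total by at most $\exp(O(K^{-1/2}\log(64/w_i^2)))=O(1)$. Summing the changes proves the lemma. $\square$

## C Proof of Theorem 3.1 (Error rate for SIPS)

In part (i), write $\gamma'=\gamma$. We prove the following claim: *if $\varepsilon$ is small, $1\le L\le W$ and $V\ge\varepsilon^{-\gamma'}$, then error $O(\varepsilon)$ is attained with $O(\varepsilon^{-1/a})$ outputs, $O(W)$ weights, depth $O(L)$ and a constant bias.*

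To deduce the theorem, apply the claim to $\lfloor W/C\rfloor$ and $\lfloor L/C\rfloor$ with a large constant $C$. This changes $V$ by a constant factor. Take $\varepsilon$ to be a large multiple of $K^{-a}+V^{-1/\gamma'}$. If that $\varepsilon$ is not small, the zero model suffices.

### C.1 A feature map of optimal dimension

We have $\sup_y\|\Phi(y)-Q_j\Phi(y)\|\lesssim2^{-jr}$. For $r>s/2$, this follows from (6) and (H-2). For $r=s/2$, it follows from (6) and (H-1), because
$$\|\Phi(y)-Q_j\Phi(y)\|^2=\bigl[(I-Q_j)\otimes(I-Q_j)\,g_0\bigr](y,y)\lesssim2^{-js}.$$
Let $J$ be least with $2^{-Js}\le\varepsilon$. Expanding each $(Q_j-Q_{j-1})\Phi$ gives
$$Q_J\Phi=\sum_{j\le J}\sum_i\psi_{j,i}\phi_{j,i},\qquad\|\phi_{j,i}\|\lesssim2^{-jr}=n_j^{-\nu/2}.$$
The kernel of $Q_J\Phi$ is $(Q_J\otimes Q_J)g_0$. By (6) in each variable, it is within $O(\varepsilon)$ of $g_0$.

We keep the coarse part and compress the rest, as is customary in the theory of widths (Kashin, 1977). Put $K_0=\lceil\varepsilon^{-1/a}\rceil$. Let $P$ project onto the span of the $\phi_{j,i}$ with $n_j\le K_0$, which has dimension $O(K_0)$. For $n_j>K_0$, give $(I-P)\phi_{j,i}$ the weight $(K_0/n_j)^2$. These weights sum to $O(K_0)$ and are at least $K_0^{-O(1)}$. So Lemma B.1 provides a map $T$ with target dimension of order $K_0$. Define
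$$v_{j,i}=\bigl(P\phi_{j,i},\,T(I-P)\phi_{j,i}\bigr)\in\mathbb R^{K_1},\qquad F_j=\sum_i\psi_{j,i}v_{j,i},\qquad F=\sum_{j\le J}F_j.$$
Here $K_1\asymp K_0$, and $\|v_{j,i}\|\le\rho_j:=C_1n_j^{-\nu/2}$ for a constant $C_1$. The map $T$ changes the kernel by at most a constant times
$$K_0^{-1/2}\sum_{n_j,n_l>K_0}(n_jn_l)^{-\nu/2}\log\frac{2n_jn_l}{K_0^2}\lesssim K_0^{-a}\le\varepsilon.$$
Therefore
$$\sup_{y,y'}|\langle F(y),F(y')\rangle-g_0(y,y')|\lesssim\varepsilon.\tag{9}$$

We next replace $F$ by a map $\hat F$ to which Lemma A.1 applies. Put
$$\varepsilon_j=\varepsilon(1+J-j)^{-2},\qquad m_j=(n_j^{-\nu}\varepsilon_j^{-2})^{1/(1+\nu)},$$
so that $\rho_j^2\asymp\varepsilon_j^2m_j^{1+\nu}$. Since $r\le s$, we have $m_j\gtrsim1$. Since $n_J\asymp\varepsilon^{-d/s}$ and $\gamma_1=(d/s+2)/(1+\nu)$, there is $c>0$ with
$$n_jm_j(1+J-j)\lesssim2^{-c(J-j)}\varepsilon^{-\gamma_1}\le2^{-c(J-j)}V.$$
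Moreover, $\gamma_1\ge\frac1\nu+\frac1{1+\nu}>\frac2a$, so $K_0\lesssim V^{1/2-c}$ for small $c$. If $n_j>K_0$, then $m_j\lesssim K_0(1+J)^4$.

Consequently, after decreasing $c$, condition (7) holds for the following two kinds of level.

- An *exact level* has $n_jK_1\lesssim V^{1-c'}$ for a fixed $c'>0$. Take the $v_{j,i}$ as the columns of $D_j$ and unit vectors as $z_{j,i}$. Then $b_j=O(\log V)$, and the first inequality of (7) follows from $2^J\le V^{O(1)}$.
- A *coded level* has $n_j>K_0$, $M_jK_1\lesssim V^{1-c'}$ and $b_j\lesssim m_j(1+J-j)$.

All entries of the matrices and codes below are $\varepsilon^{-O(1)}$, hence $V^{O(1)}$.

### C.2 Coding for the uniform error

Put $\omega=(\gamma'-\gamma_2)/2>0$. Call a level *coarse* if $n_l\le\varepsilon^{-1/\nu-\omega}$, and *fine* otherwise. Since
$$K_1\varepsilon^{-1/\nu-\omega}\lesssim\varepsilon^{-\gamma'+\omega}\le V^{1-\omega/\gamma'},\tag{10}$$
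the coarse levels can be kept exact. Fine levels have $n_j>K_0$, and $\sum_{j\text{ fine}}\rho_j\lesssim\sqrt\varepsilon$.

Fix a fine level $j$ and $v=v_{j,i}$. For coarse $l$, put $x_l=n_l/m_j$ and $\tau_l=\varepsilon_j(1+|\log x_l|)^{-2}$. Then $\sum_l\tau_l\lesssim\varepsilon_j$.

We use an energy decrement argument, as in Frieze and Kannan (1999). Start from $\hat v=0$. While some coarse coefficient satisfies $|\langle v-\hat v,v_{l,i'}\rangle|>\tau_l$, add $\pm\tau_l\rho_l^{-2}v_{l,i'}$ to $\hat v$, with the sign of that inner product. Each step lowers $\|v-\hat v\|^2$ by at least $\tau_l^2/\rho_l^2$. So the process stops, and then
$$\|\hat v\|\le2\rho_j,\qquad|\langle v-\hat v,v_{l,i'}\rangle|\le\tau_l\quad\text{for all coarse }l\text{ and all }i'.\tag{11}$$
The number of steps at level $l$ is at most
$$t_l=\rho_j^2\rho_l^2/\tau_l^2\asymp m_jx_l^{-\nu}(1+|\log x_l|)^4.$$

Thus $\hat v=D_jz$, where the columns of $D_j$ are the vectors $\pm\tau_l\rho_l^{-2}v_{l,i'}$, ordered by level. Suppose that $z$ has $k\ge1$ nonzero entries at level $l$. Their values sum to at most $t_l$, their gaps sum to $O(n_l)$, and $k\lesssim\min\{n_l,t_l\}$.

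Fix $\delta>0$ with $\delta(1+\nu)<\min\{1,\nu\}$; this implies $\delta<1/2$. By concavity of the logarithm, these entries contribute to $\operatorname{len}(z)$ at most
$$k\log_2\frac{Cn_lt_l}{k^2}\lesssim k^{1-2\delta}(n_lt_l)^\delta\lesssim m_j\min\bigl\{x_l^{1-\delta(1+\nu)},\,x_l^{\delta(1+\nu)-\nu}\bigr\}(1+|\log x_l|)^4.$$
The $x_l$ form a geometric sequence, so summing over $l$ gives $\operatorname{len}(z)\lesssim m_j$. By (10), every fine level is therefore a coded level.

Replace each fine $v_{j,i}$ by its $\hat v$. Write $F=F'+F''$ and $\hat F=F'+\hat F''$, where $F'$ is the coarse part. By (11), uniformly in $y$ and $y'$,
$$\|F''(y)\|+\|\hat F''(y)\|\lesssim\sqrt\varepsilon,\qquad|\langle F''(y)-\hat F''(y),F'(y')\rangle|\lesssim\sum_j\varepsilon_j\lesssim\varepsilon.$$
Hence the kernels of $F$ and $\hat F$ differ uniformly by $O(\varepsilon)$.

### C.3 Coding for the $L^2$ error

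Let $\mu$ be any probability measure on $\mathcal Y$. For a vector-valued function $R$, write $\Sigma(R)=\int RR^\top d\mu$ and $N(R)=\|\Sigma(R)\|_F^{1/2}$. Then $N(R)\le\sup\|R\|$, and
$$\|\langle R(\cdot),R'(\cdot)\rangle\|_{L^2(\mu\otimes\mu)}=\bigl(\operatorname{tr}\Sigma(R)\Sigma(R')\bigr)^{1/2}\le N(R)N(R').\tag{12}$$

For every $l$, the values of $F$ lie within $O(\rho_l)$ of a subspace of dimension $O(n_l)$. So the eigenvalues of $\Sigma(F)$ beyond the first $O(n_l)$ sum to $O(n_l^{-\nu})$. It follows that $\lambda_k(\Sigma(F))\lesssim k^{-1-\nu}$.

The levels with $n_j\le K_0$ can be kept exact, since $K_0^2\lesssim V^{1-2c}$. For $n_j>K_0$, put
$$A_j=\Sigma(F)+m_j^{-\nu}\rho_j^{-2}\Sigma(F_j).$$
The second summand has trace at most $m_j^{-\nu}$. By Weyl's inequality,
$$\lambda_k(A_j)\lesssim k^{-1-\nu}+m_j^{-\nu}/k\lesssim k^{-1-\nu}\qquad(k\le\lceil m_j\rceil+1).\tag{13}$$

Expand $v_{j,i}$ in the eigenbasis $e_1,e_2,\dots$ of $A_j$, ordered by decreasing eigenvalue. Discard the coordinates beyond $m=\min\{\lceil m_j\rceil,K_1\}$. Round coordinate $k\le m$ toward zero to a multiple of
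$$h_k=2^{-s(J-j)}\rho_jm_j^{-1/2}(k/m_j)^{(1+\nu)/2}.$$
The result is $D_jz$, where $D_j$ has the $2m$ columns $\pm h_ke_k$. The gaps of $z$ sum to at most $2m$, so
$$\operatorname{len}(z)\lesssim m+\sum_{k\le m}\log\Bigl(1+\frac{|\langle v_{j,i},e_k\rangle|}{h_k}\Bigr)\lesssim m_j(1+J-j).$$
The last step uses $\sum_{k\le m}|\langle v_{j,i},e_k\rangle|\le\sqrt m\,\rho_j$ and $\sum_{k\le m}\log(m/k)\le m$. Since $M_jK_1\le2K_1^2$, this is a coded level.

Let $\hat F$ be the resulting map. Then $F-\hat F=\sum_{n_j>K_0}(R_j+R_j')$, where $R_j$ comes from discarding and $R_j'$ from rounding. For $R=R_j$ or $R=R_j'$, inequality (13) gives
$$\int\langle R(y),F(y')\rangle^2d\mu(y')\le\langle R(y),A_jR(y)\rangle\lesssim\rho_j^2m_j^{-1-\nu}\asymp\varepsilon_j^2.$$
So the cross terms between $F-\hat F$ and $F$ have $L^2$ norm $O(\varepsilon)$.

It remains to bound the kernel of $F-\hat F$ itself. Since $r\ge s/2$,
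$$N(R_j')\lesssim2^{-s(J-j)}\rho_j\lesssim2^{-s(J-j)/2}\sqrt\varepsilon.$$
The matrix $\Sigma(R_j)$ has trace at most $\rho_j^2$. By the definition of $A_j$ and (13), its operator norm is $O(\rho_j^2/m_j)$. Using $\varepsilon_j\le\varepsilon$ and $\varepsilon^2\asymp K_0^{-1-2\nu}$, we obtain
$$N(R_j)^4\lesssim\rho_j^4/m_j\lesssim\varepsilon^2(K_0/n_j)^{2\nu-\nu/(1+\nu)}.$$
Thus $\sum_j(N(R_j)+N(R_j'))\lesssim\sqrt\varepsilon$. By (12), the kernels of $F$ and $\hat F$ differ by $O(\varepsilon)$ in $L^2(\mu\otimes\mu)$, with a constant independent of $\mu$.

### C.4 Assembling the model

Since $V\ge\varepsilon^{-\gamma_0}$, Lemma A.2 gives an NN $\tilde f$ within $O(\varepsilon^{1/\min\{s,1\}})$ of $f_*$. Clip its values to $\mathcal Y$. By (H-1), replacing $f_*$ with $\tilde f$ changes $h_*$ uniformly by $O(\varepsilon)$. Since $\gamma_1\ge d/s$, Lemma A.2 also gives an NN $\tilde u$ within $O(\varepsilon)$ of $u_*$.

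For part (ii), take $\hat F$ from C.2. For part (i), take it from C.3, with $\mu$ the image of Lebesgue measure under $\tilde f$. In both cases $\hat F$ is uniformly bounded, and Lemma A.1 gives an NN $\tilde F$ within $\varepsilon$ of it.

We absorb the bias into one extra coordinate, a device from Theorem 4.2 of OKS:
$$f_{\rm NN}=\bigl(\tilde F,\ \varepsilon^{-1/2}+\varepsilon^{1/2}\tilde u\bigr)\circ\tilde f,\qquad u\equiv-\frac1{2\varepsilon}.$$
With $y=\tilde f(x)$ and $y'=\tilde f(x')$, the model is
$$h(x,x')=\langle\tilde F(y),\tilde F(y')\rangle+\tilde u(y)+\tilde u(y')+\varepsilon\,\tilde u(y)\tilde u(y').$$
By (2), (9) and C.2 or C.3, its error is $O(\varepsilon)$. This proves the claim. $\square$

## D Proof of Theorem 3.2 (Lower bound for SIPS)

### D.1 A counting lemma

The count of sign patterns follows Goldberg and Jerrum (1995) and Bartlett et al. (2019). We use the following bound (Warren, 1968; Pollack and Roy, 1993): $k$ polynomials of degree at most $D$ in $W$ variables take at most $(CD(1+k/W))^W$ sign vectors in $\{-,0,+\}^k$.

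**Lemma D.1.** Let $\Omega_1,\dots,\Omega_n$ be disjoint translates of one box, contained in $\{(x,x')\in\mathcal X^2:x_1,x_1'\le1/2\}$, with total volume $\gtrsim1$. Fix $\theta\in\mathbb R$ and $\delta>0$. Suppose that for every $\xi\in\{\pm1\}^n$, some admissible target $h_\xi$ equals $\theta+\delta\xi_i$ on $\Omega_i$ for all $i$, and vanishes when $x_1\ge1/2$ or $x_1'\ge1/2$. If $n\ge C\bar V$ for a large constant $C$, then $\mathcal E_2\gtrsim\delta$.

*Proof.* Put $e=(1/2,0,\dots,0)$ and
$$\Delta h(x,x')=h(x,x')-h(x+e,x')-h(x,x'+e)+h(x+e,x'+e).$$
On the boxes, $\Delta h_\xi=h_\xi$. For a SIPS model, the bias cancels:
$$\Delta h(x,x')=\langle f_{\rm NN}(x)-f_{\rm NN}(x+e),\ f_{\rm NN}(x')-f_{\rm NN}(x'+e)\rangle.$$

Suppose that every $h_\xi$ has a model within $c\delta$ in $L^2$, for a small constant $c$. The operator $\Delta$ increases this error by a factor of at most four. By Chebyshev's inequality, the test $\Delta h>\theta$ misidentifies $\xi_i$ on at most $1/16$ of the total volume of the boxes.

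Average over $\xi$ and over a common position within the boxes. By Markov's inequality, there are $n$ fixed points, one per box, at which at least half of the models make at most $n/8$ mistakes. A Hamming ball of radius $n/8$ has at most $2^ne^{-n/4}$ elements, by Hoeffding's inequality. So the tests produce at least $e^{n/4}/2$ patterns at these points.

There are $e^{O(W\log2W)}$ architectures. Fix one, and count its patterns in two ways.

First proceed layer by layer. Given the signs in earlier layers, the inputs to the next layer at the $4n$ relevant data vectors are at most $4nW$ polynomials of degree at most $L$ in the weights. The final tests are $n$ polynomials of degree at most $2L+2$. This gives at most $(CLn)^{W(L+1)}$ patterns. Hence $n\lesssim WL\log(2nW)$, and so $n\lesssim WL\log(2W)$.

Next list these polynomials for all of the at most $16^W$ activation patterns of each test at once. This gives at most $(CLn16^W)^W$ patterns. Hence $n\lesssim W(W+\log n)$, and so $n\lesssim W^2$.

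Thus $n\lesssim\bar V$, which is a contradiction for large $C$. $\square$

### D.2 Three families of similarities

Fix a smooth bump with values in $[0,1]$, supported inside the unit cube and equal to one on its *core*, the concentric cube of half the side. Let $\chi_i$ be rescaled copies on cubes with disjoint interiors and sides $\ell_i\le1$. Scaling gives
$$\Bigl\|\sum_ic_i\chi_i\Bigr\|_{(t)}\lesssim\max_i|c_i|\ell_i^{-t}.\tag{14}$$
Below, $c$ is a small constant. In the first two families, $f_*$ is the projection onto the first $d$ coordinates and $g_*(y,y')=\langle\Phi(y),\Phi(y')\rangle$, with $\Phi(0)=0$.

**The exponent $a$.** Divide $\mathcal Y$ into $n$ equal cubes, where $2(K+2)\le n\lesssim K$. Put $\Phi=cn^{-\nu/2}(\chi_1,\dots,\chi_n)$. Conditions (H-1) and (H-2) follow from (14) and $\nu\ge s/d$.

The integral operator of $h_*$ has $n$ equal eigenvalues of order $n^{-1-\nu}$, whereas a SIPS model has rank at most $K+2$. By Schmidt's theorem on best low-rank approximation,
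$$\mathcal E_2\gtrsim\sqrt n\,n^{-1-\nu}\asymp K^{-a}.$$

**The exponent $\gamma_1$.** Divide $[0,\frac14]^d$ into $N$ equal cubes with bumps $\chi_i$, and $[\frac14,\frac12]^d$ into $m$ equal cubes with bumps $\chi_l'$. Choose $m\le N$ with $m^{1+\nu}\asymp N^{2s/d-\nu}$. This is possible because $0\le2s/d-\nu\le\nu$. For $\xi_1,\dots,\xi_N\in\{\pm1\}^m$, and with $e_l$ the standard basis of $\mathbb R^m$, put
$$\Phi=cm^{-\nu/2}\sum_l\chi_l'e_l+cN^{-\nu/2}m^{-1/2}\sum_i\chi_i\xi_i.$$
Condition (H-2) follows from (14).

Let $\delta=c^2N^{-\nu/2}m^{-(1+\nu)/2}\asymp c^2N^{-s/d}$. In any section $g_*(\cdot,y')$, the coefficient of $\chi_i$ has absolute value at most $\max\{c^2N^{-\nu},\delta\}\lesssim c^2N^{-s/d}$. That of $\chi_l'$ has absolute value at most $\max\{c^2m^{-\nu},\delta\}\lesssim c^2m^{-s/d}$. So (H-1) holds as well.

When $f_*(x)$ lies in the core of $\chi_i$ and $f_*(x')$ in the core of $\chi_l'$, the target equals $\delta\xi_{il}$. Lemma D.1 therefore applies with
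$$n=mN\asymp N^{(1+2s/d)/(1+\nu)}\asymp\delta^{-\gamma_1}.$$
Choosing $N$ so that $C\bar V\le n\lesssim\bar V$ gives $\mathcal E_2\gtrsim\bar V^{-1/\gamma_1}$.

**The exponent $\gamma_0$.** Put $t=\min\{s,1\}$ and $g_*(y,y')=(y_1y_1')^t$, which satisfies (H-1) and (H-2). Divide $[0,\frac14]^p$ into $n$ equal cubes with bumps $\chi_i$, and let $\chi'$ be the bump on $[\frac14,\frac12]^p$. Let the first coordinate of $f_*$ be
$$c\chi'+cn^{-\beta/p}\sum_i\frac{1+\xi_i}2\,\chi_i,$$
and let the other coordinates vanish. Then (H-3) follows from (14).

On the product of the cores of $\chi_i$ and $\chi'$, the target equals $\delta+\delta\xi_i$, where $\delta\asymp n^{-\beta t/p}$. Lemma D.1 with $C\bar V\le n\lesssim\bar V$ gives $\mathcal E_2\gtrsim\bar V^{-1/\gamma_0}$.

The three bounds together prove the theorem. $\square$

## E Proof of Corollary 4.1

Whitney's extension operator for Lipschitz functions (Stein, 1970, Ch. VI) is linear and increases Lipschitz norms by at most a dimensional constant. Each extended value is a finite convex combination of original values, with coefficients independent of the function. Applying it in both variables extends $g_*$ to a Lipschitz CPD kernel on a cube. The assumption in (iii) says that $\Phi$ is Lipschitz, and the extension preserves this too. If $K^*>p$, we instead regard $h_*$ itself as the kernel, with the identity as inner map.

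After rescaling, Theorem 3.1 applies with $s=\beta=1$, so $\gamma_0=p$. For $r=1/2$,
$$a=\frac12+\frac1d,\qquad\gamma_1=d+\frac d{d+1},\qquad\gamma_2=d+\frac{2d}{d+2}<d+2.$$
This gives (i), (ii) and (iv). For $r=1$, we have $a=\frac12+\frac2d$ and $\gamma_1=d>\gamma_2$, which gives (iii). Optimality follows from Theorem 3.2.

Finally, let $L\asymp(W/K)^\alpha$. If $\alpha<1$ or $K\ge W^{1/(ap)}$, then $V\asymp\bar V\asymp W^{1+\alpha}K^{-\alpha}\log W$, and (5) follows. Otherwise $K^{-a}\ge W^{-1/p}$. The first term then dominates in both theorems and in (5), so (5) holds again. $\square$
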